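# One Clustering for All Bregman Divergences: A Minimax Theorem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman clustering asks for a divergence before it produces a partition, and its guarantees concern that divergence only. We show that in fixed dimension the choice can be postponed. Scale the data into the unit ball of $\mathbb R^d$, and normalize each generator so that its gradients on the data fit in a unit ball. Our main result is a minimax theorem that holds on every data set. If each normalized generator has its own $k$-clustering of mean distortion at most $\gamma\le1$, then a *single* partition into $O_d(k\log^{d+1}(2/\gamma))$ clusters has mean distortion at most $\gamma$ for all of them, in both directions of the divergence and for every mixture of the two. We also show that every data set has a partition into at most $K$ clusters with distortion $O(d^3K^{-2/d})$ for all normalized generators at once. This order in $K$ is optimal even for squared Euclidean distance alone. Neither result assumes bounded curvature or a density for the data. For fixed $d$, the partitions are computable in time polynomial in the input size and the inverse target distortion. As an application, any $q$ distributions on a finite set admit a $K$-valued statistic of Le Cam deficiency $O_q(K^{-2/(q-1)})$, and this order is optimal.

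## 1 Introduction

A Bregman clustering [BMDG05] has three ingredients: (i) a convex *generator* $\psi$, which defines the distortion; (ii) a *partition* of the data; (iii) a *centroid* for each cluster. In the usual direction of the divergence, (iii) does not depend on (i), because the arithmetic mean is optimal for every generator [BGW05]. This paper asks whether (ii) can be made independent of (i) as well.

The question grows out of the work of Nock, Luosto and Kivinen [NLK08]. They show that different generators can favour very different partitions, and they single out the effect of the generator as the main issue raised by their scheme. Their guarantee pays for the generator twice, through a ratio of Hessians and through a dual potential. Their *mixed* divergences hedge between the two directions of one divergence. We hedge between all divergences. This is what is needed when data are summarized once and later used with losses that were unknown when the summary was made.

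At first sight such a hedge looks expensive. Place the data in the unit ball of $\mathbb R^d$, and call $\psi$ *normalized* if its gradients on the data fit in a unit ball. A partition into $K$ clusters tailored to $\psi$ has mean distortion $O(K^{-2/d})$. The evident partition that ignores $\psi$, a grid, comes with the bound $O_d(K^{-1/d})$. Even an optimal Euclidean $K$-means partition can have distortion of order $K^{-1/(d-1)}$ under another normalized generator (Section 4).

Our first contribution is that in fixed dimension the hedge costs only a polylogarithmic factor in the number of clusters, on every data set. Suppose that an adversary names a normalized generator and we answer with $k$ clusters, and let $\gamma\le 1$ be a distortion that we can always achieve. Theorem 2 says that with $O_d(k\log^{d+1}(2/\gamma))$ clusters we can move *first* and still achieve $\gamma$. The bound even holds for the weighted average of the clusters' symmetrized diameters, which dominates every mixed potential. The benchmark is the optimum of the hardest normalized generator for the given data. Competing with each generator's own optimum is impossible, already on the line.

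Our second contribution is the worst-case rate, with no logarithmic loss. By Theorem 3, a single partition into at most $K$ clusters achieves $O(d^3K^{-2/d})$ for all normalized generators. Convex functions of a posterior distribution are the value functions of decision problems. The theorem therefore also gives the optimal order of compression of a finite statistical experiment in the sense of Le Cam [LeC64].

The construction computes a least favourable generator for the data by minimizing a log-partition function. Optimality implies that neighbourhoods on which this generator is nearly affine are, on average, nearly affine for every normalized generator. We then smooth it into a self-concordant generator. A good clustering for that one generator certifies that few such neighbourhoods cover most of the data.

For one known generator, the exponent $2/d$ goes back to the approximation of convex bodies [Dud74]. Asymptotic rates for Bregman quantization appear in [LB16, BP26]. Kartowsky and Tal [KT19] obtain the exponent, uniformly over channels, for the loss of mutual information. Two earlier works are closest to our question. Painsky and Wornell [PW20] bound a restricted class of divergences by multiples of the Kullback-Leibler divergence and propose the latter as a universal clustering criterion. Konovalov and Maiorov [KM10] determine the $L_1$ widths of Lipschitz convex functions under Lebesgue measure. We know of no earlier result that attains the exponent $2/d$ for all Lipschitz generators under an arbitrary data distribution, nor of an instance-wise minimax theorem.

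Several of our tools are borrowed. The optimality argument is modelled on optimal design [KW60] and Lewis's change of density [Lew78]. The neighbourhoods are functional analogues of Macbeath regions [AFM17]. The smoothing is the construction behind the entropic barrier [BE15]. Covering half of the data and recursing is familiar from simplicial partitions [Mat92].

Section 2 fixes notation, and Section 3 contains the algorithm and the main proofs. Section 4 examines what cannot be improved, Section 5 gives applications, and Section 6 lists open problems.

## 2 Definitions

**Data.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. The data form a finite set $\mathcal S\subset\mathbb B$ with positive weights $\mu(x)$ that sum to 1. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Divergences.** A *generator* is a convex function $\psi$ on a convex set containing $\mathcal S$, with a subgradient at every data point. Where there are several subgradients we fix one and denote it by $\nabla\psi$. The Bregman divergence and the mixed divergence of [NLK08] are
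$$\Delta_\psi(x\|y)=\psi(x)-\psi(y)-\langle x-y,\nabla\psi(y)\rangle,$$
$$\Delta_{\psi,\alpha}(c^\star\|x\|c)=(1-\alpha)\Delta_\psi(c^\star\|x)+\alpha\Delta_\psi(x\|c),\qquad 0\le\alpha\le1 .$$
Let $L_\psi$ be the radius of the smallest ball containing $\nabla\psi(\mathcal S)$. Thus $\psi$ is normalized when $L_\psi\le1$.

Let $\mathcal G$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$. Let $\mathcal F\subset\mathcal G$ consist of the smooth ones with positive definite Hessian.

**Clustering.** For a family $\Pi$ of disjoint nonempty subsets of $\mathcal S$, put
$$D_\psi(\Pi)=\sum_{C\in\Pi}\mu(C)\max_{y,z\in C}\langle y-z,\nabla\psi(y)-\nabla\psi(z)\rangle. \tag{1}$$
The inner product equals $\Delta_\psi(y\|z)+\Delta_\psi(z\|y)$ and is at most $4L_\psi$. Hence $D_\psi(\Pi)$ bounds the mixed potential of $\Pi$ for every $\alpha$, even when an arbitrary member of each cluster serves as both centroids. Optimal centroids can only do better. In particular, for a partition $\Pi$ with weighted cluster means $c_C$, the usual Bregman potential satisfies
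$$J_\psi(\Pi):=\sum_{x\in\mathcal S}\mu(x)\psi(x)-\sum_{C\in\Pi}\mu(C)\psi(c_C)\le D_\psi(\Pi).$$

Our benchmark allows the clustering to depend on the generator. For $\mathcal A\subseteq\mathcal S$, let
$$V_{k,\alpha}(\mathcal A)=\sup_{\varphi\in\mathcal F}\ \inf_{(c_i,c_i^\star)_{i\le k}}\ \sum_{x\in\mathcal A}\mu(x)\min_i\Delta_{\varphi,\alpha}(c_i^\star\|x\|c_i), \tag{2}$$
where the centroids range over $\mathbb R^d$. This is monotone in $\mathcal A$. Members of $\mathcal F$ are normalized, so every partition $\Pi$ of $\mathcal S$ into at most $k$ clusters satisfies
$$\sup_{L_\psi\le1}D_\psi(\Pi)\ge V_{k,\alpha}(\mathcal S). \tag{3}$$
Our aim is to reverse (3) using slightly more clusters.

## 3 Clustering Without Choosing the Divergence

We first record the classical bound for a known generator. The proof is Dudley's construction [Dud74] in functional form.

**Theorem 1.** *For all $\mathcal A$, $k$ and $\alpha$, we have $V_{k,\alpha}(\mathcal A)\le36k^{-2/d}\mu(\mathcal A)$.*

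*Proof.* Let $\varphi\in\mathcal F$ and $r=6k^{-1/d}$. The points $x+\nabla\varphi(x)$ lie in $2\mathbb B$. This ball is covered by one ball of radius $r$ if $r\ge2$, and by at most $(1+4/r)^d\le k$ such balls otherwise. Group the data accordingly. Since $\langle a,b\rangle\le|a+b|^2/4$, any two points of a group satisfy $\langle y-z,\nabla\varphi(y)-\nabla\varphi(z)\rangle\le r^2$. Use one point of each group as both centroids. □

### 3.1 A Least Favourable Generator

Algorithm 1 clusters half of the weight of a nonempty set $\mathcal A\subseteq\mathcal S$. It uses a scale $\varepsilon$ and a radius $R$, set in its first line, and the following objects.

For $g\in\mathcal G$, define the second difference
$$\delta_g(x,v)=g(x+v)+g(x-v)-2g(x).$$
It is linear in $g$, convex and even in $v$, and lies in $[0,2|v|]$. For $f\in\mathcal G$ and $x\in\mathcal A$, let $W_x$ be a random vector in $R\mathbb B$ with density proportional to $\exp(-\delta_f(x,\cdot)/\varepsilon)$. Put
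$$\Lambda_f(g)=\frac1{\mu(\mathcal A)}\sum_{x\in\mathcal A}\mu(x)\,\mathbf E\,\delta_g(x,W_x).$$
The *smoothing* $\varphi$ of $f$ is defined by
$$f^\#(p)=\max_{|u|\le R+1}\big(\langle u,p\rangle-f(u)\big),\qquad
\varphi(x)=\varepsilon\log\int_{\mathbb B}e^{(\langle x,p\rangle-f^\#(p))/\varepsilon}\,dp, \tag{4}$$
and its local norm at $x$ is $\|v\|_x=(v^\top\nabla^2\varphi(x)v/\varepsilon)^{1/2}$.

> **Algorithm 1.** Round$(\mathcal A,k,\gamma,t)$
>
> **Input:** nonempty $\mathcal A\subseteq\mathcal S$, integers $k,t\ge1$, real $\gamma>0$.
>
> 1. Set $\varepsilon=400\gamma$, $R=4(d+1)t$, $M=\lceil2R/\varepsilon\rceil$, $m=k(1+16R)^d$ and $f=0$.
> 2. While some $g\in\mathcal G$ has $\Lambda_f(g)\ge(d+1)\varepsilon$, replace $f$ by $(1-M^{-2})f+M^{-2}g$.
> 3. With $\varphi$ as in (4), form $N_y=\{x\in\mathcal A:\|x-y\|_y\le1/(4R)\}$ for each $y\in\mathcal A$.
> 4. Repeat $2m$ times, or until $\mathcal A$ is covered: choose the $N_y$ of largest uncovered weight and make its uncovered part a cluster.
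>
> **Output:** the family $\Pi$ of these clusters.

The output has at most $2m\le k(258dt)^d$ clusters. The analysis starts from two facts about log-concave distributions, the first of which is standard.

**Lemma 1.** *Let $U$ be continuous and convex on a convex body $\Omega\subset\mathbb R^d$, and let $W$ have density proportional to $e^{-U}$ on $\Omega$.*

*(a) $\mathbf E\,U(W)\le\min U+d$.*

*(b) Suppose that $\Omega=-\Omega$, $U$ is even and $U(0)=0$. If $v\in\Omega$ and $U(v)\le2(d+1)$, then $h(v/(d+1))\le e^3\,\mathbf E\,h(W)$ for every convex $h:\mathbb R^d\to[0,\infty)$.*

*Proof.* (a) We may assume that the minimum is $U(0)=0$. For $0<s<1$ we have $U(sw)\le sU(w)$ and $s\Omega\subseteq\Omega$, so $\int_\Omega e^{-sU}\le s^{-d}\int_\Omega e^{-U}$. Jensen's inequality gives
$$(1-s)\,\mathbf E\,U(W)\le\log\mathbf E\,e^{(1-s)U(W)}\le-d\log s.$$
Divide by $1-s$ and let $s\to1$.

(b) Put $\theta=1/(d+1)$. The map $w\mapsto(1-\theta)w+\theta v$ sends $\Omega$ into itself and has Jacobian $(1-\theta)^d\ge1/e$. As $U\ge0$, convexity gives $U((1-\theta)w+\theta v)\le U(w)+2$. Restricting the integral to the image of this map, we get
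$$\mathbf E\,h(W)\ge e^{-3}\,\mathbf E\,h((1-\theta)W+\theta v)\ge e^{-3}h(\theta v).$$
The last step uses Jensen's inequality and $\mathbf EW=0$. □

**Lemma 2.** *Step 2 stops after at most $2M^3$ iterations, with $f\in\mathcal G$ and*
$$\Lambda_f(g)\le(d+2)\varepsilon\quad\text{for all }g\in\mathcal G. \tag{5}$$

*Proof.* The set $\mathcal G$ is convex, so only termination needs proof. Consider
$$\Phi(f)=\frac1{\mu(\mathcal A)}\sum_{x\in\mathcal A}\mu(x)\log\Big(\frac1{\operatorname{vol}(R\mathbb B)}\int_{R\mathbb B}e^{-\delta_f(x,v)/\varepsilon}dv\Big)\in[-M,0].$$
Let $g$ be the function chosen in an iteration, and let $f_s=(1-s)f+sg$. Lemma 1(a) gives $\Lambda_f(f)\le d\varepsilon$, so
$$\frac{d}{ds}\Phi(f_s)\Big|_{s=0}=\frac{\Lambda_f(f)-\Lambda_f(g)}\varepsilon\le-1.$$
The second derivative is an average of variances of $(\delta_g-\delta_f)/\varepsilon$, and hence is at most $M^2$. The step $s=M^{-2}$ therefore lowers $\Phi$ by at least $1/(2M^2)$. □

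The slack in (5) will absorb numerical errors.

### 3.2 Smoothing and Covering

The function $f$ can have corners, and a good clustering for $f$ may place many points right beside them. Such a clustering says little about second differences. Smoothing removes this difficulty.

**Lemma 3.** *The smoothing $\varphi$ belongs to $\mathcal F$ and has the following properties.*

*(a) If $r=\|y-x\|_x<1$, then $(1-r)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-r)$ for all $v$.*

*(b) If $\min\{\Delta_\varphi(x\|c),\Delta_\varphi(c\|x)\}\le\varepsilon/25$, then $\|x-c\|_c\le1/2$.*

*(c) If $x\in\mathbb B$, $|v|\le R$ and $\|v\|_x\le1/2$, then $\delta_f(x,v)\le(2d+1)\varepsilon$.*

*Proof.* Let $P_x$ have density on $\mathbb B$ proportional to the integrand in (4). This density is log-concave. We have $\nabla\varphi(x)=\mathbf EP_x\in\mathbb B$ and $\nabla^2\varphi(x)=\operatorname{Cov}(P_x)/\varepsilon\succ0$. Thus $\varphi\in\mathcal F$.

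The second and third derivatives of $\varphi/\varepsilon$ in a direction $v$ are the second and third central moments of $Y=\langle P_x,v\rangle/\varepsilon$. This variable is log-concave, so $|\mathbf E(Y-\mathbf EY)^3|\le2(\operatorname{Var}Y)^{3/2}$ by [BE15, Lemma 2]. In other words, $\varphi/\varepsilon$ is self-concordant. The standard estimates for such functions [Nes04, Theorems 4.1.6 and 4.1.7] are (a) and
$$\Delta_\varphi(y\|x)\ge\varepsilon\,\omega(\|y-x\|_x),\qquad\omega(r)=r-\log(1+r).$$
Since $\omega(1/3)>1/25$, the hypothesis of (b) gives $\|x-c\|_c\le1/3$ or $\|x-c\|_x\le1/3$. In the second case, (a) gives $\|x-c\|_c\le1/2$.

For (c), let $|u|\le R+1$. The function $p\mapsto f^\#(p)-\langle u,p\rangle$ has minimum $-f(u)$ on $\mathbb B$, attained at any subgradient of $f$ at $u$. With $\bar p=\nabla\varphi(u)$, Jensen's inequality and Lemma 1(a) give
$$f^\#(\bar p)-\langle u,\bar p\rangle\le-f(u)+d\varepsilon.$$
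Also $f^\#(\bar p)\ge\langle x,\bar p\rangle-f(x)$. Therefore
$$f(u)-f(x)\le\langle u-x,\nabla\varphi(u)\rangle+d\varepsilon.$$
Add these inequalities for $u=x+v$ and $u=x-v$, and apply (a) with $r=\|v\|_x$:
$$\delta_f(x,v)\le2d\varepsilon+\varepsilon\int_{-1}^1\|v\|_{x+sv}^2\,ds\le2d\varepsilon+\frac{2\varepsilon r^2}{1-r}\le(2d+1)\varepsilon.\qquad\square$$

The next lemma passes from the single function $f$ to all generators.

**Lemma 4.** *The output of Algorithm 1 satisfies, for every generator $\psi$,*
$$D_\psi(\Pi)\le5\cdot10^4\,\frac{d\,\gamma\,\mu(\mathcal A)}t\,L_\psi .$$

*Proof.* The case $L_\psi=0$ is trivial. Otherwise, let $p_0$ be the centre of the ball defining $L_\psi$, and set
$$g(u)=L_\psi^{-1}\Big(\max_{x\in\mathcal S}\big[\psi(x)+\langle\nabla\psi(x),u-x\rangle\big]-\langle p_0,u\rangle\Big).$$
Then $g\in\mathcal G$, and $g_x=(\nabla\psi(x)-p_0)/L_\psi$ is a subgradient of $g$ at each $x\in\mathcal S$. With these subgradients, $D_\psi=L_\psi D_g$.

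Let $x,y,z$ belong to one cluster $C$. The convex function $h(u)=g(u)-g(x)-\langle g_x,u-x\rangle$ is nonnegative and has subgradient $g_z-g_x$ at $z$. Hence $\langle z-y,g_z-g_x\rangle\le h(2z-y)$. Exchanging $y$ and $z$ and adding gives
$$\langle z-y,g_z-g_y\rangle\le h(2z-y)+h(2y-z). \tag{6}$$

Since $C$ lies in one of the sets of Step 3, Lemma 3(a) shows that its diameter in $\|\cdot\|_x$ is at most $1/R$. So $w=(z-y)+(z-x)$ satisfies $\|w\|_x\le2/R$ and $|w|\le4$. Lemma 3(c) then applies to $v=(d+1)tw=Rw/4$ and gives $\delta_f(x,v)\le(2d+1)\varepsilon$. By convexity, and by Lemma 1(b) with $U=\delta_f(x,\cdot)/\varepsilon$,
$$h(2z-y)\le h(x+w)+h(x-w)=\delta_g(x,w)\le\frac{\delta_g(x,tw)}t\le\frac{e^3}t\,\mathbf E\,\delta_g(x,W_x).$$
The other term of (6) obeys the same bound.

Thus the maximum in (1) for $g$ and $C$ is at most $(2e^3/t)\,\mathbf E\,\delta_g(x,W_x)$ for *every* $x\in C$. Multiply by $\mu(x)$, sum over the covered points and use (5):
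$$D_g(\Pi)\le\frac{2e^3}t(d+2)\varepsilon\,\mu(\mathcal A)\le5\cdot10^4\,\frac{d\gamma\mu(\mathcal A)}t.\qquad\square$$

The benchmark enters only in showing that enough points are covered.

**Lemma 5.** *If $V_{k,\alpha}(\mathcal A)\le\gamma\mu(\mathcal A)$ for some $\alpha\in[0,1]$, then the clusters of Algorithm 1 cover at least half of the weight of $\mathcal A$.*

*Proof.* Since $\varphi\in\mathcal F$, there are $k$ pairs of centroids whose potential for $\varphi$ on $\mathcal A$ is at most $2\gamma\mu(\mathcal A)$. Call a point *good* if its mixed divergence to some pair is at most $8\gamma$. By Markov's inequality, the good points have weight at least $\frac34\mu(\mathcal A)$.

From each pair keep one centroid whose coefficient, $\alpha$ or $1-\alpha$, is at least $1/2$. Each good point $x$ has divergence at most $16\gamma=\varepsilon/25$, in one of the two directions, to a kept centroid $c$. Attach $x$ to $c$. By Lemma 3(b), $\|x-c\|_c\le1/2$.

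Among the points attached to $c$, take a maximal subset with pairwise $\|\cdot\|_c$-distances greater than $1/(16R)$. Comparing volumes shows that it has at most $(1+16R)^d$ members. Every attached point $x$ is within $1/(16R)$ of a member $y$, and Lemma 3(a) gives
$$\|x-y\|_y\le2\|x-y\|_c\le1/(8R).$$
Hence $m$ of the sets $N_y$ cover all good points.

Each greedy choice therefore closes at least a fraction $1/m$ of the remaining gap between the covered weight and $\frac34\mu(\mathcal A)$. After $2m$ choices, the covered weight is at least $\frac34(1-e^{-2})\mu(\mathcal A)>\frac12\mu(\mathcal A)$. □

**Lemma 6.** *For fixed $d$ and rational input, a family of at most $2m$ clusters satisfying Lemmas 4 and 5 can be computed deterministically in time polynomial in the input size, $t$ and $1/\gamma$.*

*Proof.* The proofs use only (5) and the fact that $N_y$ contains all points of $\mathcal A$ within local distance $1/(8R)$ of $y$ and none beyond $1/(4R)$. Both allow approximate computation.

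*Step 2.* If $\varepsilon\ge2R$, then $f=0$ satisfies (5). Otherwise, store $f$ as a convex combination of maxima of affine functions. The log-density of $W_x$ is $(2/\varepsilon)$-Lipschitz. A Riemann sum on a grid of polynomial size thus replaces $\Lambda_f(g)$ by a linear form in polynomially many values $g(u_i)$, with error at most $\varepsilon/16$ uniformly over $\mathcal G$.

Maximize this form over values $a_i$ and slopes $p_i$, subject to
$$a_1=0,\qquad a_j\ge a_i+\langle p_i,u_j-u_i\rangle,\qquad p_i\in H.$$
Here $H$ is a rational polytope of polynomial size with $(1-\varepsilon/(16R))\mathbb B\subseteq H\subseteq\mathbb B$. This is a linear program. Its solution defines $g(u)=\max_i(a_i+\langle p_i,u-u_i\rangle)\in\mathcal G$, which maximizes $\Lambda_f$ up to $\varepsilon/4$.

If the computed value is at most $(d+\frac32)\varepsilon$, then (5) holds and we stop. Otherwise $\Lambda_f(g)\ge(d+1)\varepsilon$, and we update $f$. The constraints are the same in every iteration, so vertex solutions have uniformly polynomial bit size. Lemma 2 bounds the number of iterations.

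*Step 3.* For $y\in\mathbb B$, the log-density of $P_y$ is $((R+2)/\varepsilon)$-Lipschitz. The density is therefore polynomially bounded, and its covariance has eigenvalues at least inverse polynomial. Grid search for $f^\#$ and Riemann sums give $\|\cdot\|_y$ within a factor $1.1$ in polynomial time, which suffices.

Step 4 makes at most $|\mathcal A|$ choices. □

### 3.3 Integrating the Rounds into a Clustering

We now apply Algorithm 1 repeatedly to the uncovered points.

**Theorem 2 (minimax theorem).** *Let $\mathcal S\subset\mathbb B$ be any weighted data set. Suppose that $V_{k,\alpha}(\mathcal S)\le\gamma$ for some $\alpha\in[0,1]$ and $0<\gamma\le4$, and put $T=\lceil\log_2(8/\gamma)\rceil$. There is a partition $\Pi$ of $\mathcal S$ into at most*
$$k\,(C_0d^2)^d\,T^{d+1}$$
*clusters, where $C_0$ is an absolute constant, such that $D_\psi(\Pi)\le\gamma L_\psi$ for every generator $\psi$. For fixed $d$ and given $\gamma$, it is computable in time polynomial in the input size and $1/\gamma$.*

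*Proof.* Put $t=10^5dT$. While the uncovered set $\mathcal A$ has weight greater than $\gamma/8$, run Round$(\mathcal A,k,\gamma/\mu(\mathcal A),t)$. By monotonicity $V_{k,\alpha}(\mathcal A)\le\gamma$, so Lemma 5 applies and there are at most $T$ rounds. By Lemma 4, each round contributes at most $\gamma L_\psi/(2T)$ to $D_\psi$.

Make the remaining points one cluster. It contributes at most $4L_\psi\cdot\gamma/8$. The total number of clusters is at most $1+Tk(258dt)^d$, and Lemma 6 gives the running time. □

For the worst-case rate, later rounds can be given fewer clusters, and the logarithms disappear.

**Theorem 3 (universal rate).** *For every weighted data set $\mathcal S\subset\mathbb B$ and every integer $K\ge1$, there is a partition $\Pi$ into at most $K$ clusters such that*
$$D_\psi(\Pi)\le O(d^3K^{-2/d})\,L_\psi\quad\text{for every generator }\psi.$$
*For fixed $d$, it is computable in polynomial time.*

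*Proof.* Let $\kappa_j=K2^{-jd/4}/(8(258d)^d)$, and let $j_0$ be the first $j\ge0$ with $\kappa_j<1$. For $j=0,\dots,j_0-1$, run Algorithm 1 on the uncovered set, if it is nonempty, with $k_j=\lfloor\kappa_j\rfloor$, $t=1$ and a rational $\gamma_j$ between $36k_j^{-2/d}$ and twice this value. By Theorem 1 and Lemma 5, the uncovered weight after $j$ rounds is at most $2^{-j}$. Make the final remainder one cluster.

Since $\sum_j2^{-jd/4}<7$, the rounds use at most $7K/8$ clusters. So the total is at most $K$.

As $k_j\ge\kappa_j/2$, Lemma 4 bounds the contribution of round $j$ by
$$O\big(d\,2^{-j}\kappa_j^{-2/d}\big)L_\psi=O\big(d^3\,2^{-j/2}K^{-2/d}\big)L_\psi.$$
The remainder contributes at most $4\cdot2^{-j_0}L_\psi\le4\cdot2^{-j_0}\kappa_{j_0}^{-2/d}L_\psi$, which obeys the same bound with $j=j_0$. Summing over $j$ proves the inequality.

For the running time we may assume $K<|\mathcal S|$. Then every $1/\gamma_j$ is polynomial in $|\mathcal S|$, and Lemma 6 applies. □

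## 4 Discussion

One might hope for a partition that approximates each generator's own optimum. This fails on the line. If a cluster has two distinct points and mean $c$, then $\psi(x)=|x-c|$ gives it positive potential, while splitting the data at $c$ gives potential zero with two clusters.

The next lemma shows that the exponent in Theorem 3 is optimal, that ordinary $K$-means cannot replace our construction, and that Theorem 2 needs some logarithmic factor.

**Lemma 7.**

*(a) For all $d$ and $K$, there is a data set on which every partition into at most $K$ clusters has $J_\psi\ge K^{-2/d}/32$ for the normalized generator $\psi(x)=|x|^2/2$.*

*(b) For $d\ge2$ and $K=N^{d-1}$ with $N\ge2$, there is a data set whose optimal $K$-means partition has $J_\psi=\Omega_d(K^{-1/(d-1)})$ for some normalized $\psi$. Another partition into at most $K$ clusters has $D_\psi=O_d(K^{-2/(d-1)})$ for all normalized $\psi$.*

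*(c) The conclusion of Theorem 2 can require $\Omega(T/\log T)$ clusters when $d=k=1$.*

*Proof.* Take $n$ equally weighted points with minimum distance at least $r$, and $\psi(x)=|x|^2/2$. Then
$$J_\psi(\Pi)=\frac1n\sum_{C\in\Pi}\frac1{2|C|}\sum_{\{x,y\}\subseteq C}|x-y|^2\ge\frac{(n-|\Pi|)r^2}{4n}. \tag{7}$$

(a) A maximal $r$-separated subset of $\mathbb B$ has at least $r^{-d}$ points. Use (7) with $n=2K$ and $r=(2K)^{-1/d}$.

(b) Take a grid of $K$ points in $\mathbb R^{d-1}$, centred at the origin, with spacing $s=1/(N\sqrt d)$. Place copies of it at heights $x_d=\pm s/4$. By (7) with $r=s/2$, the unique optimal $K$-means partition consists of the vertical pairs. Its potential for $\psi(x)=|x_d|$ is $s/4$. For the other partition, apply Theorem 3 in dimension $d-1$ to each layer, with $\lfloor K/2\rfloor$ clusters.

(c) Give the point $2^{-j}$ weight $2^j/Z$ for $j=1,\dots,n$, where $Z=2^{n+1}-2$. Placing both centroids at 0 shows that $V_{1,\alpha}\le\gamma:=2n/Z$. Here $T=\Theta(n)$. A partition into $K<n$ clusters has a cluster containing $2^{-i}$ and $2^{-j}$ with $j-i\ge\max\{1,n/K-1\}$. For $\psi(x)=|x-c|$, with $c$ strictly between these points, $D_\psi\ge2^{j-i}/Z$. Thus $D_\psi\le\gamma$ forces $K\ge n/(2+\log_2n)$. □

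Since $J_\psi(\Pi)$ is linear in $\psi$, von Neumann's theorem supplies a *random* partition that is good in expectation for each member of a convex family of generators. Theorem 2 is not a formal consequence of this. Its proof uses the fact that smoothing preserves the Lipschitz bound, and the analogous statement for arbitrary convex families is false.

**Lemma 8.** *For arbitrarily large $k$, there are a data set in $\mathbb R^5$ and a convex family of generators with two properties. Every member has a partition into at most $k$ clusters with $J_\psi=O(k^{-1/3})$. Every partition into at most $k^{4/3}/6$ clusters has $J_\psi\ge1/2$ for some member.*

*Proof.* Map the $n=N^4$ equally weighted points $(a,b)\in\{1,\dots,N\}\times\{1,\dots,N^3\}$ to $(a,b,a^2,ab,b^2)$, and rescale into $\mathbb B$. For each slope $s\in\{1,\dots,N^2\}$, the lines $b=sa+c$ with integer $c$ partition the grid into at most $k=2N^3$ sets, each of size at most $N$.

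For such a line $\ell$, the expression $(b-sa-c)^2$ is an affine function $h_\ell$ of the lifted point. So is the squared planar distance $h_p$ to a grid point $p$. For a set $E$ of at most $n/2$ lines, define
$$\psi_E=\max\Big\{-1,\ \max_p(-nh_p),\ \max_{\ell\notin E}(-nh_\ell)\Big\}.$$
Our family is the convex hull of these functions.

Each $h$ takes nonnegative integer values on the data, so $\psi_E$ vanishes there. At a cluster mean, $\psi_E$ equals 0 if the cluster is a singleton or lies on a line outside $E$. It equals $-1$ otherwise.

The partition given by a uniformly random slope therefore has expected potential at most $|E|N/(nN^2)\le1/(2N)$. By linearity this holds throughout the convex hull.

Conversely, take a partition with at most $k^{4/3}/6\le n/2$ clusters. At least half of the points lie in clusters that are not singletons, and each such cluster lies on at most one line. Taking these lines as $E$ gives $J_{\psi_E}\ge1/2$. □

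The normalization by $L_\psi$ is unfavourable for generators that are steep near a boundary, but it can be applied locally. Suppose the data lie in $[2^{-b},1]^d$, with $b$ a positive integer, and $K\ge b^d$. Split this region into its $b^d$ dyadic boxes, rescale each to a cube in $\mathbb B$, and apply Theorem 3 with $\lfloor K/b^d\rfloor$ clusters per box. The resulting partition has $D_\psi=O_d(b^2K^{-2/d})$ for every generator with $|x_i\,\partial_i\psi(x)|\le1$ on the data, for all $i$. This class contains the squared Euclidean, Kullback-Leibler and Itakura-Saito generators $|x|^2/2$, $\sum_i(x_i\log x_i-x_i)$ and $-\sum_i\log x_i$.

## 5 Applications

**Approximately sufficient statistics.** Let $P_1,\dots,P_q$ be distributions on a finite set $\Omega$, with $q\ge2$. For a statistic $\tau$ on $\Omega$, define
$$\operatorname{def}(\tau)=\min_Q\sum_{i=1}^q\|Q\tau P_i-P_i\|_1,$$
where $Q$ ranges over Markov kernels from the values of $\tau$ back to $\Omega$. Up to a factor depending only on $q$, this is Le Cam's deficiency [LeC64]. Rounding the posterior to a grid gives the bound $O_q(K^{-1/(q-1)})$ with $K$ values. The optimal exponent is twice as large.

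**Theorem 4.**

*(a) For every $K$, some statistic with at most $K$ values has $\operatorname{def}(\tau)=O_q(K^{-2/(q-1)})$. For some choice of the $P_i$, every such statistic has $\operatorname{def}(\tau)\ge K^{-2/(q-1)}/(64q)$.*

*(b) Let $0<\gamma\le1$. Suppose that every finite decision problem with payoffs in $[-1,1]$ has its own $k$-valued statistic that loses at most $\gamma$ in Bayes payoff under the uniform prior. Then a single statistic with $O_q(k\log^q(2/\gamma))$ values has $\operatorname{def}(\tau)\le3q^{3/2}\gamma$.*

*Proof.* Let $P=\frac1q\sum_iP_i$, and discard its null points. The posteriors $x(\omega)=(P_i(\omega)/(qP(\omega)))_i$ lie in a simplex of dimension $d=q-1$, within distance 1 of its centre. We cluster them with the weights induced by $P$.

For $u:\Omega\to[-1,1]^q$, put $\psi_u(z)=\max_\omega\langle u(\omega),z\rangle$. Linear programming duality gives
$$\operatorname{def}(\tau)=q\max_u\Big[\sum_\omega P(\omega)\langle u(\omega),x(\omega)\rangle-\sum_CP(C)\,\psi_u(c_C)\Big], \tag{8}$$
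where $C$ ranges over the fibres of $\tau$ and $c_C$ is the mean posterior on $C$. If $\tau$ comes from a partition $\Pi$ of the posteriors, the bracket is at most $J_{\psi_u}(\Pi)\le D_{\psi_u}(\Pi)$. As $L_{\psi_u}\le\sqrt q$, Theorem 3 gives the upper bound in (a).

For the lower bound, take the $2K$ points of Lemma 7(a), scale them by $1/(2q)$, and translate their mean to the centre of the simplex. They are then the posteriors of the distributions $P_i(\omega)=qx_i(\omega)/(2K)$. Choose $u_i(\omega)=2x_i(\omega)-|x(\omega)|^2\in[-1,1]$. On the simplex, $\langle u(\omega),z\rangle=|z|^2-|z-x(\omega)|^2$. So the bracket in (8) is at least the within-cluster variance, which is at least $K^{-2/d}/(64q^2)$.

For (b), take $\varphi\in\mathcal F$ on the affine hull of the simplex, shifted to vanish at the centre. Let the actions be the mean posteriors of the nonempty subsets of $\Omega$. Let the payoff of action $c$ under hypothesis $i$ be one third of the value, at the $i$th vertex, of the tangent plane of $\varphi$ at $c$. These payoffs lie in $[-1,1]$. The loss of a statistic is one third of the $\varphi$-potential of its fibres, so $V_{k,1}\le3\gamma$. Now apply Theorem 2 and (8). □

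The statistic in (a) also loses only $O_q(K^{-2/(q-1)}\log K)$ in mutual information under the uniform prior, for $K\ge2$. To see this, put $\eta=K^{-2/(q-1)}/2$ and consider $\sum_i(x_i+\eta)\log(x_i+\eta)$. This generator has $L_\psi=O_q(\log K)$ and is uniformly within $O_q(\eta\log K)$ of the negative entropy. The quantizer of [KT19], which is designed for mutual information alone, avoids the logarithm.

**Convex regression with an arbitrary design.** Let $x_1,\dots,x_n\in\mathbb B$, and observe $Y_i=\psi(x_i)+\xi_i$. Here $\psi\in\mathcal G$ is unknown, and the $\xi_i$ are uncorrelated, with mean zero and variance at most 1.

**Corollary 1.** *There is an estimator $\hat\psi$, linear in $Y$ and otherwise depending only on the design, with $\mathbf E\,\frac1n\sum_i|\hat\psi(x_i)-\psi(x_i)|=O_d(n^{-2/(d+4)})$.*

*Proof.* Fit an affine function by least squares on each cluster of Theorem 3. On a cluster, the tangent plane at any member has error at most the maximum in (1). So the root mean square bias of the fit is at most that maximum, and the overall mean absolute bias is at most $D_\psi(\Pi)$. The noise is projected onto a space of dimension at most $K(d+1)$ and contributes at most $\sqrt{K(d+1)/n}$. Take $K=\lceil n^{d/(d+4)}\rceil$. □

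## 6 Conclusions and Open Problems

In fixed dimension, a partition can be chosen before the Bregman divergence. Among normalized generators, this costs a constant factor in the worst-case distortion. On an individual data set, matching the optimum of the hardest generator costs a polylogarithmic factor in the number of clusters.

Three questions remain. First, Lemma 7(c) concerns the diameter $D_\psi$, and we do not know whether $O_d(k)$ clusters suffice in Theorem 2 if only $J_\psi$ must be controlled. Second, our overhead is $d^{O(d)}$, and it is open whether a constant-factor loss in distortion permits an overhead polynomial in $d$. Third, Lemma 8 shows that not every convex family of generators has a minimax theorem of this kind, and it would be useful to characterize those that do.
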